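\documentclass[12pt]{article}

\usepackage{times}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[round]{natbib}

\newcommand{\eff}{\mathrm{eff}}
\newcommand{\head}[1]{\par\bigskip\noindent{\bf #1}}
\newcommand{\ppart}[1]{\par\medskip\noindent{\it #1}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\title{Model-free comparison and design of sampling schemes for stationary Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare sampling schemes by the Fisher information that they guarantee in every stationary Markov model. The model is assumed to be stochastically continuous and differentiable in quadratic mean, and its whole state is observed at recorded times chosen independently of the process. Vector continuous time AR(1) processes are shown to be least favourable for all such comparisons. Poisson sampling always retains at least the fraction $1-2/e$ of the information of uniform sampling at the same rate, and this constant is sharp. Under a minimum separation between samples, we find the least factor by which the sample size of one scheme must be increased to match all schemes with spacings in a given interval. The factor is determined, and attained by an explicit density, up to an additive constant. We also show that a scheme with minimum separation $\delta$ needs $2\log(1/\varepsilon)+\log\log(1/\varepsilon)+O(1)$ times the observation time to match all schemes with minimum separation $(1+\varepsilon)\delta$.
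\end{abstract}

\section{Introduction}

Continuous time Markov models are fitted to discrete observations in finance, communication engineering and the natural sciences. When the observation times can be chosen, they often have to be fixed before the time scales of the process, or even its model, are known. One would then like a sampling scheme that is not much worse than its competitors, whatever the model turns out to be.

The basic example is the continuous time AR(1), or Ornstein-Uhlenbeck, process. In vector form it is the stationary solution of
\begin{equation}\label{ou}
dX_t=(\theta m-\alpha X_t)\,dt+\sigma\,dB_t ,
\end{equation}
where $B$ is a Brownian motion, $m$ is a vector, $\sigma$ is an invertible matrix and the eigenvalues of the matrix $\alpha$ have positive real parts. We call (\ref{ou}), in any finite dimension and with the scalar drift parameter $\theta$ as the only unknown, a {\it vector AR(1) model}.

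Uniform sampling can fail to identify a continuous time model \citep{Phillips}, and stochastic sampling is the classical remedy \citep{ShS,DG}. Its effect on accuracy has been studied for particular classes of models. \citet{AM03,AM04} expanded asymptotic variances for scalar diffusions as the spacings shrink. \citet{CT} showed that renewal sampling of a reflected scalar diffusion preserves the nonparametric rates of uniform sampling. Schedules that maximize Fisher information were obtained by \citet{LL} for a two state chain, and by \citet{JH}, sequentially, for a given diffusion.

In practice a sampler also has a minimum separation $\delta$ between samples. \citet{SS} showed that this rules out alias-free sampling of general spectra. \citet{SL} considered a moment estimator of the drift of the scalar AR(1) process, and optimized the rate of exponential and of shifted exponential spacings. They noted that the best spacing density is unknown.

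We study the model-free form of this question. The results hold for all stationary, stochastically continuous Markov models that are differentiable in quadratic mean. The whole state must be observed, at recorded times that are independent of the process.
\begin{itemize}
\item An inequality between the information of two schemes holds in all such models if and only if it holds in the vector AR(1) models (Theorem~1).
\item The worst case efficiency of every nonincreasing spacing density, relative to uniform sampling, is given by an exact formula. For Poisson sampling at the same rate it is $1-2/e$ (Theorem~2).
\item Under a minimum separation, the least increase in sample size that lets one scheme match all schemes with spacings in $[t_0,t_1]$ is a logarithmic factor. We determine it up to an absolute additive constant, with an explicit density (Theorem~3). Corollary~1 does the same for observation time.
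\end{itemize}
The main tool under a minimum separation is an inequality that bounds the information at one lag by the information at three slightly shorter lags.

Some of the ingredients are classical. The subadditivity of information in the lag comes from the fact that the score of a statistic is a conditional expectation of the full score \citep{LY}. The averaging arguments for subadditive functions are of the kind found in \citet[Chapter~VII]{HP}. Designs spread on a logarithmic scale occur in nonlinear regression with an unknown scale \citep{BD}. We are not aware of earlier versions of the three lag inequality or of Theorems~1--3.

\section{Information about the parameters}\label{s2}

Let $P^\theta_t(x,dy)$ be Markov transition functions on a standard Borel space, jointly measurable in $(t,x)$. The parameter $\theta$ ranges over an open subset of $\mathbb{R}^p$, and we take its true value to be $0$. We call this family a {\it model} if the following hold.
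\begin{itemize}
\item[(A1)] $P^0$ has an invariant probability $\pi$, and $P^0_t\varphi\to\varphi$ in $L^2(\pi)$ as $t\downarrow0$, for all $\varphi\in L^2(\pi)$.
\item[(A2)] For each $t>0$ the laws $\pi\otimes P_t^\theta=\pi(dx)P^\theta_t(x,dy)$ are differentiable in quadratic mean at $\theta=0$. That is, relative to $\pi\otimes P^0_t$, the singular part has mass $o(|\theta|^2)$ and the square root of the density equals $1+\frac12\theta^\top S_t+o(|\theta|)$ in $L^2$.
\end{itemize}
No reversibility, mixing, normality or continuity of paths is assumed. The {\it information profile} of the model is
$$I(t)=E\left[S_t(X_0,X_t)S_t(X_0,X_t)^\top\right],\qquad t>0 .$$
The initial law is held at $\pi$, so the information in the first observation is ignored.

Let the spacings $\Delta_1,\dots,\Delta_n>0$ be independent of the process. They may be deterministic, independent or dependent. Given the spacings, the information in the sample is $\sum_k I(\Delta_k)$, by Proposition~1(i) below. Its mean is $nI_F$, where $F$ is the average of the laws of the $\Delta_k$ and
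$$I_F=\int I(s)\,F(ds).$$
So a scheme is described by a law $F$ on $(0,\infty)$, and every $F$ can be realized by renewal sampling. A minimum separation $\delta$ means that $F$ is carried by $[\delta,\infty)$.

We write $\succeq$ for the order of quadratic forms, which may take the value $+\infty$. The {\it guaranteed efficiency} of $F$ relative to uniform sampling with spacing $t$ is
$$\eff_F(t)=\max\{c\ge0:\ I_F\succeq c\,I(t)\ \text{in every model}\}.$$
Thus $n/\eff_F(t)$ samples under $F$ carry at least as much information as $n$ samples at spacing $t$, in all parameter directions at once. By restricting $\theta$ to lines, it suffices to prove such inequalities for scalar $\theta$.

Fisher information is local and does not detect aliasing between distant parameters. We therefore also consider the Hellinger distance $h(t)$ between $\pi\otimes P^0_t$ and $\pi\otimes Q_t$, where $Q$ is any other jointly measurable transition function.

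\section{Universality of the AR(1) model}\label{s3}

We begin with the constraints that the Markov property puts on a profile.

\head{Proposition 1.} {\it In a model with scalar parameter, the following hold.
\begin{itemize}
\item[(i)] For $u_0<\dots<u_n$, the law of $(X_{u_0},\dots,X_{u_n})$ with $X_{u_0}\sim\pi$ is differentiable in quadratic mean, with information $\sum_k I(u_k-u_{k-1})$.
\item[(ii)] $I$ is measurable, bounded on compact subsets of $(0,\infty)$, and $I(s+t)\le I(s)+I(t)$.
\item[(iii)] Both $r=\sqrt I$ and $r=h$ satisfy the three lag inequality
\begin{equation}\label{three}
r(s+a+b)\le r(s+a)+r(s+b)+r(s),\qquad s,a,b>0,
\end{equation}
and
\begin{equation}\label{jitter}
r(t)^2\le\frac{28}{3u}\int_{t-u}^t r(s)^2\,ds,\qquad 0<u\le t.
\end{equation}
\end{itemize}}

Subadditivity cannot bound the information at a lag below $2\delta$ by lags of at least $\delta$, whereas (\ref{three}) can. By (\ref{jitter}), spacings that are uniform on $(t-u,t)$ have guaranteed efficiency at least $3/28$ at $t$, however small $u$ is.

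Such a jitter also removes aliasing. Suppose that $\Delta$ has a positive density on $(\delta,\delta+u)$, and that $P^0$ and $Q$ give the same law to $(\Delta,X_0,X_\Delta)$. Then $h=0$ almost everywhere on this interval, and so everywhere on it by (\ref{jitter}). Repeated use of (\ref{three}) gives $h=0$ on $(\delta,\infty)$.

The next result supplies the profiles on which our lower bounds rest.

\head{Proposition 2.} {\it Let $0<t<T$, $c\in\mathbb{R}$ and $\varepsilon>0$. There is a vector AR(1) model whose profile $J$ satisfies
$$J(t)\ge\frac{(t-c)^2}{t}-\varepsilon,\qquad J(s)\le\frac{(s-c)^2}{s}\,1\{s<T\}+\varepsilon\quad\text{for all } s\ge T/2.$$
If $c=0$, the second bound holds for all $s>0$.}

\bigskip
Suppose that a finite measure $W$ on $(0,\infty)$ and a number $k\ge0$ satisfy $\int J\,dW\ge kJ(t)$ in all these models. Letting $\varepsilon\downarrow0$ and then $T\downarrow t$ gives
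\begin{equation}\label{test}
\int_{(0,t]}\frac{(s-c)^2}{s}\,W(ds)\ge k\,\frac{(t-c)^2}{t}.
\end{equation}
This holds for $c=0$. It holds for every real $c$ if $W$ is carried by $[\delta,\infty)$ and $t<2\delta$.

The same construction approximates the profile of any model.

\head{Theorem 1.} {\it Let $I$ be the profile of a model with scalar parameter. There are vector AR(1) models whose profiles $J_n$ satisfy, for every $s>0$,
$$J_n(s)\le\Big(1+\frac1n\Big)I(s)+\frac1n,\qquad \lim_{n\to\infty}J_n(s)=I(s).$$
Consequently, for any spacing laws $F,G$ and any $c>0$, the inequality $I_F\succeq cI_G$ holds in every model if and only if it holds in every vector AR(1) model.}

\section{Optimal sampling distribution}\label{s4}

We first consider sampling without a constraint on the spacings.

\head{Theorem 2.} {\it For every spacing law $F$ and every $t>0$,
\begin{equation}\label{exact}
\eff_F(t)\le\frac1t\int_{(0,t]}s\,F(ds).
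\end{equation}
If $F$ has a nonincreasing density on $(0,\infty)$, then equality holds for all $t$, and no law $G\ne F$ satisfies $\eff_G\ge\eff_F$ everywhere.}

\bigskip
For Poisson sampling with rate $\beta$ this gives
$$\eff_F(t)=\frac{1-(1+\beta t)e^{-\beta t}}{\beta t}.$$
At equal sampling rates, $\beta t=1$, the value is $1-2/e\approx0.264$. Uniform sampling is far more fragile. If its spacing is $v$, then (\ref{test}) with $c=\delta=v$ shows that its guaranteed efficiency is zero at every $t<2v$ other than $v$.

We now impose a minimum separation $\delta$. For the shifted exponential law of \citet{SL}, with rate $\beta$, inequality (\ref{jitter}) and inequality (\ref{test}) with $c=\delta$ give
$$\tfrac{3}{28}\,\beta u\,e^{-\beta u}\le\eff_F(\delta+u)\le\tfrac23\,\beta u,\qquad 0<u<\delta .$$
For a fixed rate, the guarantee therefore decays linearly as the competing spacing approaches $\delta$. We show that the best law loses only a logarithmic factor.

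Fix $0\le\delta<t_0\le t_1<\infty$. Let $N^*$ be the infimum of the numbers $N$ for which some law $F$ with minimum separation $\delta$ satisfies
\begin{equation}\label{match}
N I_F\succeq I_G\quad\text{for every law $G$ on $[t_0,t_1]$}
\end{equation}
in every model. It suffices to check point masses $G$, so $1/N^*=\sup_F\inf_{t_0\le t\le t_1}\eff_F(t)$. Put
$$\Lambda_1=2\log^+\frac{(t_1\wedge2\delta)-\delta}{t_0-\delta},\qquad \Lambda_2=\log^+\frac{t_1}{t_0\vee2\delta},$$
$$\Lambda=\Lambda_1+\max\{\Lambda_2,\ \log(1+\Lambda_1)\}.$$

To define the sampling density, let
$$\eta=t_0-\delta,\qquad L(x)=6+2\log\frac x\eta,\qquad g(L)=1+\frac1L+\frac{25+5\log L}{L^2}.$$
Define the following functions, each equal to zero outside the stated range:
\begin{align*}
w_1(s)&=\frac{2\,g\big(L((s-\delta)\vee\eta)\big)}{s-\delta}, && \delta+e^{-3}\eta<s<t_1\wedge3\delta,\\
w_2(s)&=5/\delta, && \delta<s<6\delta,\\
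w_{3,v}(s)&=\frac{2}{v-2\delta}\,1\{s\le v\}+\frac1{s-2\delta}\,1\{s>v\}, && \delta<s<t_1 .
\end{align*}
If $t_0\ge3\delta$, let $w=w_{3,t_0}$. Otherwise let $A=\int w_1$ and $w=w_1+w_2+w_{3,A\delta}$, where the last term is omitted if $A\delta\ge t_1$. Let $F^*$ be the law with density proportional to $w$.

\head{Theorem 3.} {\it Let $0\le\delta<t_0\le t_1<\infty$.
\begin{itemize}
\item[(i)] The law $F^*$ satisfies (\ref{match}) in every model with $N=\Lambda+53$.
\item[(ii)] We have $\Lambda-10\le N^*\le\Lambda+53$. If $\delta=0$, then
$$1+\log(t_1/t_0)\le N^*\le2+\log(t_1/t_0).$$
\item[(iii)] If $0<N<\Lambda-10$, there is a single model in which no law with minimum separation $\delta$ satisfies (\ref{match}). It consists of finitely many independent vector AR(1) processes, each with its own parameter.
\end{itemize}}

Thus the density should be roughly proportional to $2/(s-\delta)$ near the minimum separation, and to $1/s$ far from it. To first order, covering one scale of the excess spacing $s-\delta$ near the constraint costs twice as much as covering one scale away from it. By part (iii), knowing the model does not remove this cost in general.

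When the budget is observation time, the relevant quantity is $I_F/\mu_F$, where $\mu_F<\infty$ is the mean spacing. No upper limit on the competing spacings is then needed.

\head{Corollary 1.} {\it Let $\delta>0$ and $0<\varepsilon\le1/2$. Consider the numbers $\kappa$ for which some law $F$ on $[\delta,\infty)$ with finite mean satisfies $\kappa I_F/\mu_F\succeq I_G/\mu_G$, in every model and for every law $G$ on $[(1+\varepsilon)\delta,\infty)$ with finite mean. Their infimum is
$$2\log\frac1\varepsilon+\log\log\frac1\varepsilon+O(1),$$
where the last term is bounded by an absolute constant.}

\section{Conclusion}

Under (A1) and (A2), sampling schemes can be compared without specifying the model, and the vector AR(1) process decides every such comparison. Poisson sampling and a small downward jitter each cost at most a constant factor relative to uniform sampling. Matching a whole range of spacings costs a logarithmic factor, which we have determined up to an additive constant for every minimum separation. The additive constants have not been optimized.

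The least favourable models may have large dimension, so the efficiency in a particular model can be much higher than the guarantee. The results concern information, and become statements about asymptotic variance whenever efficient estimators exist. They do not cover partially observed states, unrecorded times, or times chosen from the observed path.

\section{Appendix}

The parameter is scalar unless stated otherwise. Let $(X_t)_{t\in\mathbb{R}}$ be the stationary process under $\theta=0$. We write $E_s$ for conditional expectation given $(X_v)_{v\le s}$, and $\|\cdot\|$ for the $L^2$ norm of a random variable. Put $S[a,b]=S_{b-a}(X_a,X_b)$ and $S[a,a]=0$. Under differentiability in quadratic mean, the derivative at $0$ of the mean of a bounded function is its inner product with the score. The first marginal of $\pi\otimes P_t^\theta$ does not depend on $\theta$, so $E_aS[a,b]=0$.

\head{Proof of Proposition 1}
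\ppart{Part (i).} We use induction on $n$. Let $\xi^2$ be the density of the absolutely continuous part of the law of $(X_{u_0},\dots,X_{u_{n-1}})$. Let $\zeta^2$ be that of $\pi\otimes P^\theta_{u_n-u_{n-1}}$, evaluated at $(X_{u_{n-1}},X_{u_n})$. The corresponding density for the whole sample is $\xi^2\zeta^2$. Put
$$b=E_{u_{n-1}}(\zeta-1)^2\in[0,2],\qquad \lambda=1-E_{u_{n-1}}\zeta^2\in[0,1].$$
By (A2), $Eb\to0$ and $E\lambda=o(\theta^2)$. Since $(\xi-1)^2/\theta^2$ converges in $L^1$, we get $E[(\xi-1)^2(b+\lambda)]=o(\theta^2)$. Hence $\xi\zeta-1=(\xi-1)+(\zeta-1)+o(\theta)$ in $L^2$. The singular mass is
$$1-E\xi^2+E[\xi^2\lambda]\le o(\theta^2)+2E\lambda+2E[(\xi-1)^2\lambda]=o(\theta^2).$$
So the score is $\sum_kS[u_{k-1},u_k]$, and its terms are orthogonal. \done

\ppart{Part (ii).} Differentiate the mean of a bounded function of $(X_{u_0},X_{u_n})$, once by (A2) and once by part (i). This gives
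\begin{equation}\label{proj}
S[u_0,u_n]=E\Big[\sum_{k=1}^nS[u_{k-1},u_k]\ \Big|\ X_{u_0},X_{u_n}\Big].
\end{equation}
Subadditivity follows by orthogonality and Jensen's inequality. The Hellinger distance between two measurable families of laws on a standard Borel space is measurable. So $h$ is measurable, and so is $I$, which is a limit of rescaled squared Hellinger distances. If $0<a\le t\le b$, subadditivity shows that $\{s\in(0,b):I(s)\ge I(t)/2\}$ has Lebesgue measure at least $a/2$. As $I$ is finite everywhere, this bounds $I(t)$ uniformly on $[a,b]$. \done

\ppart{Part (iii).} Let $t=s+a+b$. Apply (\ref{proj}) to the partitions $\{0,a+s,t\}$, $\{0,a,t\}$ and $\{0,a,a+s,t\}$. Adding the first two identities and subtracting the third gives
$$S[0,t]=E\big[\,S[0,a+s]+S[a,t]-S[a,a+s]\ \big|\ X_0,X_t\big].$$
Taking norms proves (\ref{three}) for $\sqrt I$.

For $h$, write $P=P^0$. The Hellinger distance between $\pi\otimes K$ and $\pi\otimes K'$ does not increase when the kernels $K,K'$ are both multiplied on the right by $Q_b$. Since $\pi P_a=\pi$, the same is true when they are multiplied on the left by $P_a$. Now apply the triangle inequality along the four kernels
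$$P_aP_sP_b,\qquad P_aQ_sQ_b,\qquad P_aP_sQ_b,\qquad Q_aQ_sQ_b .$$
The three successive distances are at most $h(s+b)$, $h(s)$ and $h(s+a)$.

Averaging (\ref{three}) over $a\in(0,t-s)$, with $b=t-s-a$, gives
\begin{equation}\label{avg}
r(t)\le r(s)+\frac2{t-s}\int_s^tr(y)\,dy,\qquad0<s<t.
\end{equation}
Multiply by $t-s$ and integrate over $s\in(t-u,t)$. The result is
$$\frac{u^2}2\,r(t)\le\int_0^u(u+x)\,r(t-u+x)\,dx .$$
Since $\int_0^u(u+x)^2dx=7u^3/3$, the Cauchy-Schwarz inequality gives (\ref{jitter}). \done

\head{Proof of Proposition 2}
\ppart{A construction of AR(1) models.} Let $V(T,d)$ be the space of functions $z(a)=e^{-a}p(a)$, where $p$ is a real trigonometric polynomial of period $T$ and degree at most $d$. It is invariant under the shifts $\tau_uz=z(\cdot+u)$, and $z(a+T)=e^{-T}z(a)$. For $s>0$ put
$$D_s=(-T,s)\setminus[s-T,0],$$
where the removed interval is empty if $s>T$. Then
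\begin{equation}\label{edge}
\int_{D_s}|z|\le\Big(e^T+\frac1{1-e^{-T}}\Big)\int_0^{s\wedge T}|z|\le K_T\|z\|_{L^2(0,s)},
\end{equation}
with $K_T$ independent of $s$ and $d$. Trigonometric polynomials are dense in $L^2(-T,0)$. So for $0<t<T$ there are $z_d\in V(T,d)$ such that, as $d\to\infty$,
\begin{equation}\label{bump}
z_d\to\frac{1_{(t-T,0)}}{T-t}\ \text{ in }L^2(-T,0),\qquad\text{and hence}\qquad\|z_d\|_{L^2(0,t)}\to0 .
\end{equation}

Let $V$ be a finite product of such spaces, $m$ a linear form on $V$ and $q$ a positive definite quadratic form on $V$. In a basis, write $m(z)=m^\top z$, $q(z)=|\sigma^\top z|^2$ and $\tau_u=e^{-u\alpha^\top}$. All eigenvalues of $\alpha$ have real part $1$. In the model (\ref{ou}), given $X_0$, the variable $z^\top(X_s-e^{-s\alpha}X_0)$ is normal with mean $\theta\int_0^sm(\tau_uz)du$ and variance $\int_0^sq(\tau_uz)du$. The profile is therefore
\begin{equation}\label{ratio}
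J(s)=\sup_{z\in V\setminus\{0\}}\frac{\big(\int_0^sm(\tau_uz)\,du\big)^2}{\int_0^sq(\tau_uz)\,du}.
\end{equation}
If $q$ is only nonnegative definite, we replace it by $q(z)+\gamma|z|^2$ with a small $\gamma>0$. This preserves every upper bound on the ratio. For a fixed $z$, it changes the denominator by $O(\gamma)$, uniformly in $s$.

\ppart{The required profiles.} Take $V=V(T,d)$ and
$$\mu(z)=\int_{-T}^0z,\qquad m(z)=\mu(z)-c\,z(-T/2),\qquad q(z)=\mu(z)^2+R^2z(0)^2 .$$
Fix $s$ in the range stated in the proposition. Let $\omega=\int_{[s-T,0]}z$, which is zero for $s\ge T$, and put
$$\rho^2=\int_0^sz^2,\qquad y^2=\int_0^s\mu(\tau_uz)^2du,\qquad\ell=\int_0^sm(\tau_uz)\,du.$$
For $0\le u\le s$, the difference $\mu(\tau_uz)-\omega$ is the integral of $z$ over $(u-T,u)\cap D_s$. By Young's inequality and (\ref{edge}), its norms in $L^1(0,s)$ and $L^2(0,s)$ are $O(\rho)$. If $s\ge T/2$, then $[-T/2,s-T/2]$ contains $[s-T,0]$, so $\int_0^sz(u-T/2)du=\omega+O(\rho)$. Hence
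\begin{equation}\label{ly}
\ell=(s-c)\,\omega+O(\rho),\qquad y=\sqrt s\,|\omega|+O(\rho),
\end{equation}
with constants depending only on $T$ and $c$.

The function $j(s)=|s-c|s^{-1/2}1\{s<T\}$ is bounded on the range considered. So $|\ell|\le j(s)y+K\rho$, with $K$ depending only on $T$ and $c$, and
$$\ell^2\le\big(j(s)^2+K^2/R^2\big)\big(y^2+R^2\rho^2\big).$$
Choose $R$ with $K^2/R^2\le\varepsilon$. This proves the upper bound for every $d$ and $\gamma$. At $s=t$, take $z_d$ from (\ref{bump}). Then $\omega\to1$ and $\rho\to0$, so $\ell^2/(y^2+R^2\rho^2)\to(t-c)^2/t$ by (\ref{ly}). It remains to take $d$ large and then $\gamma$ small. \done

\head{Proof of Theorem 1}

\medskip\noindent
We build a finite dimensional family of martingales from the given process, and choose $m$ and $q$ in (\ref{ratio}) to match it.

\ppart{Step 1: test functions.} Consider the rational linear combinations $\varphi$ of indicators of rectangles with sides in a countable algebra that generates the Borel sets. They are dense in $L^2$ of every law on pairs of states. Enumerate as $(\varphi_j,T_j)$, $j\ge1$, all pairs of such a function and a positive rational number. Put
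$$f_{j,a}=\varphi_j(X_a,X_{a+T_j})-E_a\varphi_j(X_a,X_{a+T_j}),\qquad a\in\mathbb{R}.$$
By (A1), $a\mapsto\psi(X_a)$ is continuous in $L^2$ for every bounded $\psi$. So $a\mapsto f_{j,a}$ is continuous in $L^2$. For the same reason, and because $E_0S[0,s]=0$,
\begin{equation}\label{dense}
S[0,s]\ \text{ lies in the $L^2$ closure of }\ \{f_{j,0}:T_j>s\}.
\end{equation}

Let $C_j(v)=E[f_{j,0}S[0,v]]$ for $0\le v\le T_j$. Set $C_j=0$ to the left of this interval and $C_j=C_j(T_j)$ to its right. As $f_{j,0}$ is a function of $(X_0,X_{T_j})$, applying (\ref{proj}) to $\{0,v,T_j\}$ and $\{0,u,v,T_j\}$ gives
\begin{equation}\label{incr}
C_j(v)-C_j(u)=E\big[f_{j,0}S[u,v]\big],\qquad0\le u\le v\le T_j .
\end{equation}
One of $[0,v]$ and $[v,T_j]$ has length at least $T_j/2$. Thus $|C_j|\le2\|f_{j,0}\|\sup_{[T_j/2,T_j]}\sqrt I<\infty$. Also, $E_vf_{j,0}$ is a bounded jointly measurable function of $(v,X_0,X_v)$, and $C_j(v)$ is the derivative of its mean under $\pi\otimes P_v^\theta$. So $C_j$ is measurable.

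\ppart{Step 2: the forms $m$ and $q$.} Fix $n$ and let $V=\prod_{j\le n}V(T_j,d)$. For $z\in V$ and $s\ge0$ define
\begin{align*}
M_s(z)&=\sum_{j\le n}\int z_j(a)\,(E_s-E_0)f_{j,a}\,da,\qquad\Gamma_s(z)=E[M_s(z)^2],\\
\ell_s(z)&=\sum_{j\le n}\int z_j(a)\{C_j(s-a)-C_j(-a)\}\,da .
\end{align*}
The $j$th integrands vanish unless $-T_j<a<s$. The process $M_s(z)$ is a martingale. By stationarity, its increment over $[s,s+u]$ has the law of $M_u(\tau_sz)$. Therefore
$$\ell_{s+u}(z)=\ell_s(z)+\ell_u(\tau_sz),\qquad\Gamma_{s+u}(z)=\Gamma_s(z)+\Gamma_u(\tau_sz).$$
Both equations have the form $k(s+u)=k(s)+U(s)k(u)$, where $k$ takes values in a finite dimensional space and $U$ is a smooth matrix function. The function $k$ is measurable and locally bounded; for $\Gamma$ this follows from monotonicity in $s$ and polarization. Integrating over $u\in(0,1)$ gives
$$k(s)=\int_s^{s+1}k-U(s)\int_0^1k .$$
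So $k$ is continuous, hence continuously differentiable, on $[0,\infty)$, and $k'(s)=U(s)k'(0)$. Thus there are a linear form $m$ and a nonnegative quadratic form $q_0$ with
$$\ell_s(z)=\int_0^sm(\tau_uz)\,du,\qquad\Gamma_s(z)=\int_0^sq_0(\tau_uz)\,du .$$
Let $J_n$ be the profile (\ref{ratio}) for this $m$ and for $q(z)=q_0(z)+R^2\sum_jz_j(0)^2+\gamma|z|^2$. We choose $R$, $d$ and $\gamma$ in this order.

\ppart{Step 3: the upper bound.} For $a\in[s-T_j,0]$, equation (\ref{incr}) and stationarity give
\begin{equation}\label{alive}
C_j(s-a)-C_j(-a)=E\big[f_{j,a}S[0,s]\big]=E\big[S[0,s]\,(E_s-E_0)f_{j,a}\big].
\end{equation}
For all other $a$, the first and last expressions differ by at most $2\sup|C_j|+\|f_{j,0}\|\sqrt{I(s)}$. Put $\rho^2=\sum_j\int_0^sz_j^2$. By (\ref{edge}),
$$\big|\ell_s(z)-E[S[0,s]M_s(z)]\big|\le K\big(1+\sqrt{I(s)}\big)\rho ,$$
with $K$ independent of $s$, $z$ and $d$. The Cauchy-Schwarz inequality now gives
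$$\ell_s(z)^2\le\Big\{I(s)+\frac{2K^2(1+I(s))}{R^2}\Big\}\big\{\Gamma_s(z)+R^2\rho^2\big\}.$$
With $R^2\ge2nK^2$, the stated upper bound on $J_n$ holds for every $d$ and $\gamma$.

\ppart{Step 4: convergence.} Let $j\le n$ with $T_j>1/n$. Let the $j$th component of $z$ be the function in (\ref{bump}) for $T=T_j$ and $t=T_j-1/n$, and let the other components be zero. As $d\to\infty$ we have, uniformly in $s\le T_j-1/n$,
$$\rho\to0,\qquad\sqrt{\Gamma_s(z)}\le\|f_{j,0}\|+o(1),\qquad\ell_s(z)\to n\int_{-1/n}^0E\big[f_{j,a}S[0,s]\big]da .$$
The last limit uses (\ref{alive}) and the boundedness of $C_j$. We can therefore choose $d$, and then $\gamma$, so that
$$\sqrt{J_n(s)}\ge\frac{\big|n\int_{-1/n}^0E[f_{j,a}S[0,s]]\,da\big|-1/n}{\|f_{j,0}\|+1/n}$$
for all $j\le n$ and $0<s\le T_j-1/n$. Letting $n\to\infty$ gives
$$\liminf_n\sqrt{J_n(s)}\ge\frac{|E[f_{j,0}S[0,s]]|}{\|f_{j,0}\|}$$
whenever $T_j>s$ and $f_{j,0}\ne0$. By (\ref{dense}), $\liminf_nJ_n(s)\ge I(s)$. Together with Step~3 this proves $J_n(s)\to I(s)$.

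Finally, $\int J_n\,dF\to I_F$ for every law $F$. This follows from dominated convergence if $I_F<\infty$, and from Fatou's lemma otherwise. The last assertion of the theorem follows. \done

\head{Proof of Theorem 2}

\medskip\noindent
Inequality (\ref{exact}) is (\ref{test}) with $W=F$ and $c=0$. Now let $F$ have a nonincreasing density $f$, and put $H(t)=\int_0^tI$. If $H$ is infinite, then $I$ is not integrable at $0$, so $I_F=\infty$ and there is nothing to prove. Otherwise, averaging $I(t)\le I(s)+I(t-s)$ over $s\in(0,t)$ gives $I(t)\le2H(t)/t$. So $H(t)/t^2$ is nonincreasing, and for $v\le t$,
$$\int_0^vI(s)\,ds\ge\frac{v^2H(t)}{t^2}\ge\frac{I(t)}t\int_0^vs\,ds .$$
The function $f1_{(0,t)}$ is a mixture of the indicators $1_{(0,v)}$, $v\le t$. Hence $I_F\ge t^{-1}I(t)\int_0^tsf(s)ds$, which proves equality in (\ref{exact}).

By Fubini's theorem, the right side of (\ref{exact}) has integral $1$ with respect to $dt/t$, for every law. If $\eff_G\ge\eff_F$, it follows that $\int_{(0,t]}s\,G(ds)=\int_0^tsf(s)ds$ for almost all $t$. So $G=F$. \done

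\head{Proof of Theorem 3}
\ppart{Part (i).} We show that $I(t)\le\int Iw$ for $t\in[t_0,t_1]$, and that $\int w\le\Lambda+53$.

\ppart{Long lags.} Let $v>0$ with $3\delta\le v\le t_1$, and put $H(t)=\int_\delta^tI$. We may assume that $H$ is finite. For $t\ge v$, averaging subadditivity over $s\in(\delta,t-\delta)$ gives $I(t)\le2H(t)/(t-2\delta)$. The function
$$\int_\delta^tIw_{3,v}-\frac{2H(t)}{t-2\delta}$$
vanishes at $t=v$. Its derivative on $(v,t_1)$ is, almost everywhere,
$$\frac1{t-2\delta}\Big\{\frac{2H(t)}{t-2\delta}-I(t)\Big\}\ge0 .$$
Hence
\begin{equation}\label{far}
I(t)\le\int Iw_{3,v}\quad(v\le t\le t_1),\qquad\int w_{3,v}=\frac{2(v-\delta)}{v-2\delta}+\log\frac{t_1-2\delta}{v-2\delta}.
\end{equation}
The last expression is at most $4+\log(3t_1/v)$. This settles the case $t_0\ge3\delta$. For the rest of part (i), let $t_0<3\delta$.

\ppart{Short lags.} Write $r(x)=\sqrt{I(\delta+x)}$ and $x_0=e^{-3}\eta$, so that $L(x_0)=0$ and $dL=2\,dx/x$. Let $\delta+u\in[t_0,t_1\wedge3\delta]$. Put
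$$L=L(u)\ge6,\qquad L_-=L(u/L)=L-2\log L\ge0.4L .$$
The function $\nu(x)=2/(xL_-)$ is a probability density on $(x_0,u/L)$; set it to zero elsewhere. Averaging (\ref{avg}) with respect to $\nu$ gives
$$r(u)\le\int_{x_0}^u\Big\{\nu(x)+\frac{2(1+b)}u\Big\}r(x)\,dx,$$
where
$$b=\int\frac{x\,\nu(x)}{u-x}\,dx\le\frac2{L_-(L-1)}\le\frac6{L^2}.$$
Further,
\begin{align*}
\int_{x_0}^u\Big\{\nu(x)+\frac{2(1+b)}u\Big\}^2\frac x2\,dx
&\le\frac1{L_-}+\frac{4(1+b)}{LL_-}+(1+b)^2\\
&\le\Big(\frac1L+\frac{5\log L}{L^2}\Big)+\frac{12}{L^2}+\Big(1+\frac{13}{L^2}\Big)=g(L).
\end{align*}
By the Cauchy-Schwarz inequality, $r(u)^2\le g(L(u))\int_{x_0}^u2r(x)^2dx/x$. Since $g$ decreases on $[6,\infty)$,
\begin{equation}\label{near}
I(t)\le\int Iw_1,\qquad t_0\le t\le t_1\wedge3\delta .
\end{equation}
The mass of $w_1$ is $A=6g(6)+\int_6^{6+\Lambda'}g(L)\,dL$, where
$$\Lambda'=2\log\frac{(t_1\wedge3\delta)-\delta}{\eta}\in[\Lambda_1,\ \Lambda_1+2\log2].$$
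We have $6g(6)<12.7$ and $\int_6^\infty(25+5\log L)L^{-2}dL<6.5$. So
\begin{equation}\label{mass}
6+\Lambda_1\le A\le\Lambda_1+\log(1+\Lambda_1)+21 .
\end{equation}

\ppart{Intermediate lags.} For $y\in[3\delta,6\delta]$, inequality (\ref{jitter}) with $u=y-\delta$ gives $I(y)\le\int Iw_2$. Let $3\delta\le t\le A\delta$ and $s\in(\delta,3\delta)$. Write $t=ks+y$ with an integer $0\le k\le A$ and $y\in[3\delta,6\delta)$. By subadditivity, $I(t)\le AI(s)+\int Iw_2$. Averaging over $s$ with the density $w_1/A$ gives $I(t)\le\int I(w_1+w_2)$.

Together with (\ref{near}), and with (\ref{far}) for $v=A\delta$ when $A\delta<t_1$, this covers $[t_0,t_1]$. Since $\log(t_1/\delta)\le\Lambda_2+\log3$, the bounds (\ref{mass}) give
$$\int w\le A+29+2\log3+\{\Lambda_2-\log(1+\Lambda_1)\}^+\le\Lambda+53 .$$
\done

\ppart{Part (ii).} The upper bounds follow from part (i) and, for $\delta=0$, from (\ref{far}). For the lower bounds, suppose that (\ref{match}) holds in the models of Proposition~2. Put $W=NF$ and $A_0=W([\delta,2\delta])$.

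\ppart{Mass near the minimum separation.} We claim that
\begin{equation}\label{lownear}
A_0\ge\Lambda_1+\log(1+\Lambda_1)-8 .
\end{equation}
We may assume $\Lambda_1>0$. For later use we rely only on the weaker hypothesis
\begin{equation}\label{weak}
\int J\,dW\ge\frac\delta t\,J(t),\qquad t_0\le t<t_1\wedge2\delta .
\end{equation}
Write $x=s-\delta$ and $u=t-\delta$. Apply (\ref{test}) with $k=\delta/t$ and $c=\delta+u/L(u)$. As $s\ge\delta$, we get
$$\int_{x\le u}\Big(x-\frac u{L(u)}\Big)^2dW\ge\frac{u^2\,(1-1/L(u))^2}{(1+u/\delta)^2}.$$
Multiply by $2u^{-3}(1+3/L(u))$ and integrate over $\eta<u<(t_1\wedge2\delta)-\delta$. The left side becomes at most $\int_{x\le\delta}\Psi(x)\,dW$, where
$$\Psi(x)=\int_{x\vee\eta}^\infty\Big(x-\frac u{L(u)}\Big)^2\frac2{u^3}\Big(1+\frac3{L(u)}\Big)du .$$

We show that $\Psi\le1$. Let $x\ge\eta$ and $L=L(x)\ge6$. Under the probability $xu^{-2}du$ on $(x,\infty)$, the mean of $L(u)$ is $L+2$. By Jensen's inequality, the mean of $1/L(u)$ is at least $1/(L+2)$. Bounding the last factor in $\Psi$ by $1+3/L$ and expanding the square, we obtain
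$$\Psi(x)\le\Big(1+\frac3L\Big)\Big(1-\frac4{L+2}+\frac1L\Big)=\frac{L^3+2L^2-L+6}{L^3+2L^2}\le1 .$$
On $[0,\eta]$ the function $\Psi$ is convex, and $\Psi(0)\le1/4$. So $\Psi\le1$ there too.

On the right side we use $(1+u/\delta)^{-2}\ge1-2u/\delta$ and
$$1+\frac1L-\frac5{L^2}\le\Big(1-\frac1L\Big)^2\Big(1+\frac3L\Big)\le\frac76,\qquad L\ge6 .$$
Since $dL=2\,du/u$ and $u\le\delta$, this yields
$$A_0\ge\int_6^{6+\Lambda_1}\Big(1+\frac1L-\frac5{L^2}\Big)dL-\frac{14}3\ge\Lambda_1+\log\Big(1+\frac{\Lambda_1}6\Big)-\frac{11}2 ,$$
which implies (\ref{lownear}).

\ppart{Mass away from the minimum separation.} By (\ref{test}) with $c=0$,
\begin{equation}\label{ramp}
\int_{(0,t]}s\,W(ds)\ge t,\qquad t_0\le t\le t_1 .
\end{equation}
Let $v=(1+A_0)(t_0\vee2\delta)$. If $v<t_1$, multiply (\ref{ramp}) by $t^{-2}$ and integrate over $(v,t_1)$. This gives
$$\log\frac{t_1}v\le\int\frac s{s\vee v}\,W(ds)\le\frac{2\delta A_0}v+N-A_0\le1+N-A_0 .$$
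The inequality between the outer terms is trivial if $v\ge t_1$. Since also $N\ge A_0$, we obtain
$$N\ge A_0-\log(1+A_0)+\Lambda_2-1 .$$
The function $y-\log(1+y)$ is increasing and $1$-Lipschitz on $[0,\infty)$. At $y=\Lambda_1+\log(1+\Lambda_1)$ it is at least $\Lambda_1-\log2$. So (\ref{lownear}) gives $N\ge\Lambda_1+\Lambda_2-10$. Together with $N\ge A_0$ and (\ref{lownear}), this proves $N\ge\Lambda-10$.

For $\delta=0$, integrate (\ref{ramp}) against $t^{-2}dt$ on $(t_0,t_1)$ plus a point mass $1/t_1$ at $t_1$. The left side is at most $N$, and the right side equals $1+\log(t_1/t_0)$. \done

\ppart{Part (iii).} Each profile $J$ of Proposition~2 extends continuously to $[0,\infty]$, with $J(0)=0$ and $J(\infty)\le\varepsilon$. So mass at these two points does not contribute to (\ref{test}). The proof of part (ii) then shows the following. For each law $F$ on the compact set $[\delta,\infty]$, there are such a profile $J$ and a lag $t\in[t_0,t_1]$ with $N\int J\,dF<J(t)$. Each of these inequalities defines a weakly open set of laws. By compactness, finitely many of the sets cover all laws. The independent product of the corresponding models has a diagonal information matrix with these profiles as entries, and (\ref{match}) fails in it for every $F$. \done

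\head{Proof of Corollary 1}

\medskip\noindent
Take $t_0=(1+\varepsilon)\delta$ and $t_1=3\delta\ge2t_0$. Then $\Lambda_1=2\log(1/\varepsilon)$ and $\log(1+\Lambda_1)=\log\log(1/\varepsilon)+O(1)$.

Every $t\ge t_0$ is an integer multiple of some $y\in[t_0,2t_0)$. By subadditivity and (\ref{near}),
$$\frac{I(t)}t\le\frac{I(y)}y\le\frac1\delta\int Iw_1 .$$
So $I_G/\mu_G\le\delta^{-1}\int Iw_1$ for every competing law $G$. The law with density $w_1/A$ therefore meets the requirement with
$$\kappa=\frac1\delta\int s\,w_1(s)\,ds\le A+4g(6),$$
and (\ref{mass}) gives the upper bound.

Conversely, suppose that $F$ and $\kappa$ meet the requirement. The measure $W=\kappa\delta F/\mu_F$ has mass at most $\kappa$ and satisfies (\ref{weak}). The lower bound now follows from (\ref{lownear}). \done

\end{document}
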